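\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{exam}{Example}
\newcommand{\Dv}{\mathbf{D}}

\begin{document}
\title{On the Sum-Capacity for Distributed Index Coding:\\ A Short Proof for Four Messages and Unit Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sum-capacity of distributed index coding with four messages and unit link capacities is derived by hand. Liu, Sadeghi, Arbabjolfaei, and Kim found it for 213 of the 218 non-isomorphic problems, and later for all of them, by numerically evaluating inner and outer bounds. Here all 218 problems are treated in six cases. Achievability uses explicit binary parities, and every converse follows from one entropy inequality. The same inequality immediately gives their outer bound on the sum-rate, under its original decodability conditions, for any number of messages and any link capacities.
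\end{abstract}

\section{Introduction}\label{sec:intro}

Index coding, which goes back to Birk and Kol \cite{BK}, asks how much a broadcaster can save when its receivers already hold some of the messages. Ong, Ho, and Lim \cite{OHL} spread the messages over several senders, and Sadeghi, Arbabjolfaei, and Kim \cite{SAK} formulated the model with one rate-limited server for each set of messages. For that model, Liu, Sadeghi, Arbabjolfaei, and Kim \cite{LSAK17} proved an outer bound on the sum-rate and determined the sum-capacity of 213 of the 218 four-message problems with unit link capacities. Their achievable rates come from a random coding scheme, composite coding, optimized by a linear program (LP) for each problem. Their converses use several methods, whose details are omitted for eleven problems. Li, Ong, and Johnson \cite{LOJ} obtained the whole capacity region for 110 of the problems. The work closest to this one is \cite{LSAK20}, which settles all 218 sum-capacities by numerically evaluating a composite coding inner bound and a polymatroidal outer bound with suitably chosen groups of servers.

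The aim here is a proof of these known results that can be checked without a computer. Theorem~\ref{theo:sum} is the outer bound \cite[Theorem~2]{LSAK17}. Theorem~\ref{theo:four} gives all 218 sum-capacities at unit link capacities, as a rule to be read off the side information graph. Its proof involves no random coding, no LP, and no list of instances. It also shows that zero-error binary linear codes are optimal for these sum-rates. The main step is to bound the uncertainty that \emph{remains} in the messages after the broadcast. For this quantity a single inequality, Lemma~\ref{lem:cut}, covers every case.

Several ingredients are borrowed. The conditional independence behind Lemma~\ref{lem:cut} is an instance of fd-separation \cite{Kramer,TGC}, which was applied to this problem in \cite{LSAK17} and is an axiom of the outer bound in \cite{LSAK20}; we do not claim to improve on that bound. Removing decodable messages one at a time is the acyclic subgraph argument of \cite{BBJK}. Ong \cite{Ong} used a structural classification of small graphs to replace random codes by linear codes for a single server. The sources of the basic codes are given in Section~\ref{sec:codes}. Beyond standard properties of entropy, everything we use is proved below.

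We write $[n]=\{1,\ldots,n\}$ and let $N$ be the family of nonempty subsets of $[n]$. For $U,V\subseteq[n]$, we put $\overline U=[n]\setminus U$ and $UV=U\cup V$. Small sets are written as strings, so that $124=\{1,2,4\}$.

\section{System Model and Problem Setup}\label{sec:model}

The messages $X_1,\ldots,X_n$ are independent, and $X_i$ is uniform on $\{0,1\}^{t_i}$. Each server $J\in N$ broadcasts an $r_J$-bit function $Y_J$ of $X_J=(X_j,j\in J)$. Receiver $i$ estimates $X_i$ from all the broadcasts and from $X_{A_i}$, where $A_i\subseteq[n]\setminus\{i\}$. Given link capacities $(C_J,J\in N)$, the rates $(R_1,\ldots,R_n)$ are \emph{achievable} if, for every $\epsilon>0$, some code and some block length $r\ge1$ satisfy
\[
R_i\le t_i/r,\quad i\in[n],\qquad r_J/r\le C_J,\quad J\in N,
\]
and the probability that some receiver errs is at most $\epsilon$. The \emph{sum-capacity} is the supremum of $\sum_iR_i$ over achievable rates. For $M\subseteq N$, let $Y_M=(Y_J,J\in M)$ and $C(M)=\sum_{J\in M}C_J$.

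The side information graph $G$ has an arc $i\to j$ when $j\in A_i$, and we then say that $i$ \emph{knows} $j$. An \emph{edge} is a pair of vertices that know each other. A \emph{clique} is a set in which every pair is an edge, and a \emph{triangle} is a clique of size three. Cycles are always directed, and an edge is a cycle of length two. A set is \emph{acyclic} if it contains no cycle.

A set is \emph{closed} if each of its members knows another member. Starting from $[n]$, delete vertices that know none of the remaining vertices, for as long as possible. What is left is the largest closed set, which we call the \emph{core}.

\section{Parity Coding for the Distributed Case}\label{sec:codes}

In this section $C_J=1$ for every $J$. We first describe some small codes and then run them side by side.

\subsection{Elementary Codes}

An \emph{elementary code} is a list $(K_1,\ldots,K_m)$ of nonempty subsets of $[n]$, whose union is called its \emph{support}. It takes a fresh bit $u_i$ from each message in the support and, for each $l$, has a server containing $K_l$ broadcast the parity $\bigoplus_{j\in K_l}u_j$. This server is $K_l$ itself unless a subscript names another. For instance, $12_{123}$ means that server $123$ sends $u_1\oplus u_2$.

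The code is \emph{valid} if every receiver $i$ in the support can reach $u_i$ by repeatedly solving a parity that has exactly one unknown bit. Its \emph{gain} is the size of the support minus $m$. Two kinds of code are always valid.
\begin{itemize}
\item If $K$ is a clique, then $(K)$ is valid and has gain $|K|-1$. This is the clique code of \cite{BK}.
\item Any pairs forming a spanning tree of a nonempty closed set give a valid code of gain $1$, since each receiver knows one bit and can follow the tree from there. The pairs need not be edges of $G$. Such tree codes appear in \cite{OHL}; see also \cite{KN}.
\end{itemize}
We will also use codes that consist of a pair and a triple and have gain $2$. They are small interlinked-cycle codes \cite{TOJ,Ong}, and we check them where they occur.

\subsection{Packing Elementary Codes}

A \emph{packing} assigns nonnegative rational weights to finitely many valid codes so that the parities sent by each server have total weight at most $1$. Its gain is the weighted sum of the gains. Weights equal $1$ unless stated otherwise.

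\begin{lem}\label{lem:pack}
With unit link capacities, a packing of gain $g$ gives a zero-error binary linear code of sum-rate $|N|+g$.
\end{lem}
\begin{IEEEproof}
Let $r$ be a common denominator of the weights. Run each code of weight $w$ on $rw$ sets of fresh bits, and fill every link up to $r$ bits with fresh uncoded bits. The $r|N|$ transmitted bits then deliver $r|N|+rg$ message bits.
\end{IEEEproof}

\begin{lem}\label{lem:triple}
Let $n=4$. A closed triple gives a packing of gain $4$, of gain $6$ if it contains an edge, and of gain $10$ if it is a triangle. If $[4]$ is closed too, these gains become $5$, $7$, and $11$.
\end{lem}
\begin{IEEEproof}
Let the triple be $123$. Servers $12,13,23,123$ obtain gain $2$, $3$, or $5$ from
\[
\begin{array}{ll}
(12,13),\ (23,12_{123}) & \text{in general},\\
(12),\ (12_{123}),\ (13,23) & \text{if $12$ is an edge},\\
(12),\ (13),\ (23),\ (123) & \text{if $123$ is a triangle}.
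\end{array}
\]
Servers $124,134,234,1234$ run a second copy. If $[4]$ is closed, add the tree $(14,24,34)$.
\end{IEEEproof}

\begin{exam}\label{ex:ring}
Let $[4]$ be closed. Call four pairs a \emph{ring} if they form a quadrilateral, as $12,23,34,14$ do. Any three of them form a spanning tree. With weight $1/3$ on each of these four trees, four servers that contain the respective pairs obtain gain $4/3$.
\end{exam}

\subsection{Relation to Composite Coding}\label{sec:composite}

The result of \cite{LSAK17} also says that all-server composite coding attains the sum-capacity. To recover this statement, we check that the rates in Lemma~\ref{lem:pack} lie in the closure of the region of that scheme \cite[Section~IV-A]{LSAK17}. Let $\Dv$ range over the tuples $(D_i)$ with $i\in D_i\subseteq\overline{A_i}$. The region consists of the rates $R_i=\sum_\Dv R_i(\Dv)$ for which there are numbers $S_{K,J}(\Dv)\ge0$, $K\subseteq J$, such that
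\begin{align}
\sum_\Dv\sum_{K\subseteq J:\,K\nsubseteq A_i}S_{K,J}(\Dv)&\le C_J,\label{eq:cc1}\\
\sum_{\substack{K\subseteq D_i\cup A_i\\K\cap L\ne\emptyset}}\ \sum_{J\supseteq K}S_{K,J}(\Dv)&>\sum_{j\in L}R_j(\Dv)\label{eq:cc2}
\end{align}
for all $i$, $J$, $\Dv$, and nonempty $L\subseteq D_i$.

Regard uncoded bits as clique codes of size one. For a code of weight $w$, let $D_i$ index the bits that receiver $i$ solves for, with $D_i=\{i\}$ outside the support. Starting from zero, add $w$ to $R_j(\Dv)$ for each $j$ in the support, and add $w$ to $S_{K,J}(\Dv)$ for each parity $K$ sent by server $J$. Doing so for every code respects \eqref{eq:cc1}. Each bit that receiver $i$ solves for comes from a different parity, which contains that bit and lies within $D_i\cup A_i$. Hence \eqref{eq:cc2} holds with $\ge$. To make it strict, scale all variables by $1-\delta$ and spread the freed capacity over all the $S_{K,J}(\Dv)$. Then let $\delta\to0$.

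\section{Outer Bounds}\label{sec:outer}

Here $n$ and the link capacities are arbitrary. Fix achievable rates and a sequence of codes for them with $\epsilon\to0$. With $h$ the binary entropy function, Fano's inequality gives
\[
t_i-rC(N)\le H(X_i|Y_N,X_{A_i})\le h(\epsilon)+\epsilon t_i.
\]
Thus $t_i/r$ stays bounded, and we may pass to a subsequence along which all joint entropies of messages and outputs, divided by $r$, converge. From now on $H$ denotes these limits. They inherit the linear entropy relations that hold for every code, and they satisfy
\[
H(X_i|Y_N,X_{A_i})=0,\qquad H(Y_M)\le C(M).
\]

\begin{defi}
The \emph{residual entropy} of $S\subseteq[n]$ is
\[
\kappa(S)=H(X_S|Y_N,X_{\overline S}).
\]
\end{defi}

The chain rule gives
\begin{equation}\label{eq:sum}
\sum_{i\in[n]}R_i\le H(X_{[n]})\le C(N)+\kappa([n])
\end{equation}
and, for disjoint $V$ and $W$,
\begin{equation}\label{eq:chain}
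\kappa(VW)-\kappa(W)=H(X_V|Y_N,X_{\overline{VW}}).
\end{equation}
Taking $V=\{i\}$, we get
\begin{equation}\label{eq:peel}
\kappa(S)=\kappa(S\setminus\{i\})\quad\text{if $i\in S$ and $A_i\cap S=\emptyset$}.
\end{equation}
So $\kappa$ vanishes on acyclic sets, and $\kappa([n])$ is the residual entropy of the core.

\begin{lem}\label{lem:cut}
Let $V_1,\ldots,V_m\subseteq[n]$ be disjoint sets with union $V$, and let $W_j\subseteq\overline{V_j}$ for each $j$. Let $M$ consist of the servers that meet both $V_j$ and $W_j$ for at least one $j$. Then
\[
\sum_{j=1}^m\bigl[\kappa(V_jW_j)-\kappa(W_j)\bigr]\le\kappa(V)+C(M).
\]
\end{lem}
\begin{IEEEproof}
Put $P=N\setminus M$. Once the messages outside $V_jW_j$ are fixed, each output in $Y_P$ is a function of $X_{V_j}$ alone or of $X_{W_j}$ alone. Fixing $Y_P$ as well leaves $(X_{V_j},X_{W_j})$ uniform on a product set, so the two are conditionally independent. By \eqref{eq:chain},
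\begin{align*}
\kappa(V_jW_j)-\kappa(W_j)&\le H(X_{V_j}|Y_P,X_{\overline{V_jW_j}})\\
&=H(X_{V_j}|Y_P,X_{\overline{V_j}})\\
&\le H(X_{V_j}|Y_P,X_{\overline V},X_{V_1\cdots V_{j-1}}).
\end{align*}
The last terms add up to $H(X_V|Y_P,X_{\overline V})$, which is at most $\kappa(V)+H(Y_M)$.
\end{IEEEproof}

\begin{theo}[{\cite[Theorem~2]{LSAK17}}]\label{theo:sum}
Let $U,V\subseteq[n]$ be disjoint, let $W=\overline{UV}$, and suppose that
\[
H(X_U|Y_N)=H(X_V|Y_N,X_{\overline V})=H(X_W|Y_N,X_{UV})=0.
\]
Then
\[
\sum_{i\in[n]}R_i\le\sum_{J\in N}C_J+\sum_{J\in N:\,J\cap V\ne\emptyset,\,J\nsubseteq UV}C_J.
\]
\end{theo}
\begin{IEEEproof}
The hypotheses say that $\kappa([n])=\kappa(VW)$ and $\kappa(V)=\kappa(W)=0$. Apply Lemma~\ref{lem:cut} with $m=1$, and then \eqref{eq:sum}.
\end{IEEEproof}

In \cite{LSAK17}, $U$ is further taken to be largest and $V$ smallest; neither requirement is needed. We now specialize Lemma~\ref{lem:cut} to four messages.

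\begin{lem}\label{lem:four}
Let $n=4$ and $C_J=1$ for all $J$.
\begin{enumerate}
\item[(a)] For disjoint $V$ and $W$,
\[
\kappa(VW)\le\kappa(V)+\kappa(W)+c,
\]
where $c=4,6,7,9$ when their sizes are $(1,1)$, $(1,2)$, $(1,3)$, $(2,2)$, respectively.
\item[(b)] For $F\subseteq S$,
\[
|F|\,\kappa(S)\le\sum_{i\in F}\kappa(S\setminus\{i\})+\kappa(F)+c,
\]
where $c=8,10,11$ when $(|F|,|S|)$ is $(2,3)$, $(2,4)$, $(3,4)$, respectively.
\item[(c)] If $13$ is not an edge, then $\kappa(12)+\kappa(34)\le7$.
\item[(d)] Every triple $T$ has $\kappa(T)\le10$. The bound drops to $6$ if $T$ is not a triangle, and to $4$ if $T$ has no edge or is not closed.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
For (a), take $m=1$ in Lemma~\ref{lem:cut}, so that $|M|=(2^{|V|}-1)(2^{|W|}-1)2^{4-|VW|}$. For (b), let $(V_j,W_j)$ run over $(\{i\},S\setminus\{i\})$, $i\in F$. Then $M$ consists of the servers that meet $F$ and contain at least two elements of $S$. For (c), take $(\{1\},\{2\})$ and $(\{3\},\{4\})$. Seven servers contain $12$ or $34$, and $\kappa(13)=0$.

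For (d), a pair has $\kappa\le4$ by (a), and $\kappa=0$ unless it is an edge. Splitting $T$ into a vertex and a pair gives the bounds $10$ and $6$ by (a). The bound $4$ follows from (b) if $T$ has no edge, and from \eqref{eq:peel} if $T$ is not closed.
\end{IEEEproof}

\section{Results for Four Messages}\label{sec:results}

\begin{table*}[t]
\centering
\caption{Sum-capacity for $n=4$ and unit link capacities. Cases 2--6 assume that every $A_i$ is nonempty. Cases 4--6 also assume that $G$ has an edge but no triangle. Sample problems are numbered as in \cite{LSAK17}.}
\label{tab:results}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{|l|l|c|c|}
\hline
Case & Subcase & Sum-capacity & Sample problems\\
\hline
1. Some $A_i$ is empty & the core is empty & $15$ & 1\\
 & the core is an edge, or a triple with no edge & $19$ & 4, 16\\
 & the core is a triple with one or two edges & $21$ & 14\\
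 & the core is a triangle & $25$ & 93\\
\hline
2. No edge & no $3$-cycle & $56/3$ & 47\\
 & a $3$-cycle & $20$ & 43\\
\hline
3. A triangle & some $|A_i|=1$ & $26$ & 149\\
 & all $|A_i|\ge2$, and $[4]$ is not a clique & $28$ & 193\\
 & $[4]$ is a clique & $32$ & 218\\
\hline
4. An acyclic triple & & $22$ & 42\\
\hline
5. Two disjoint edges & a third edge, or an edge $ij$ with $|A_i|,|A_j|\ge2$ & $24$ & 114, 121\\
 & no arcs outside the two edges & $70/3$ & 46\\
 & otherwise & $47/2$ & 81\\
\hline
6. No acyclic triple and & three edges & $26$ & 207\\
\phantom{6.} no two disjoint edges & one or two edges & $24$ & 155, 170\\
\hline
\end{tabular}
\end{table*}

\begin{theo}\label{theo:four}
For $n=4$ and $C_J=1$, $J\in N$, the sum-capacity of every distributed index coding problem is given by Table~\ref{tab:results}. It is attained by a zero-error binary linear code of block length at most $3$, and it equals the supremum of the sum-rates of all-server composite coding.
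\end{theo}

\begin{IEEEproof}
Write $\kappa^*=\kappa([4])$. For each value $15+g$ in the table, we show that $\kappa^*\le g$ and give a packing of gain $g$ whose weights have a common denominator at most $3$. This suffices by \eqref{eq:sum}, Lemma~\ref{lem:pack}, and Section~\ref{sec:composite}. The letters (a)--(d) refer to Lemma~\ref{lem:four}. Note that (a) gives
\begin{equation}\label{eq:seven}
\kappa^*\le\kappa(T)+7\quad\text{for every triple }T.
\end{equation}

\smallskip
\emph{Case 1: some $A_i$ is empty.}
The core $Q$ has $0$, $2$, or $3$ elements, and $\kappa^*=\kappa(Q)$. If $Q$ is empty, then $g=0$. If $Q$ is an edge, then $\kappa^*\le4$ by (a), and the four servers containing $Q$ each run its clique code. If $Q$ is a triple, then (d) and Lemma~\ref{lem:triple} meet at $g=4$, $6$, or $10$.

In the remaining cases $[4]$ is closed.

\smallskip
\emph{Case 2: no edge.}
If there is no $3$-cycle, then every triple is acyclic, and (b) gives $3\kappa^*\le11$. Run the ring $12,23,34,14$ of Example~\ref{ex:ring} on its own servers and again on servers $123,234,134,124$, and add the tree $(13,24,12_{1234})$. The gain is $4/3+4/3+1=11/3$.

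If there is a $3$-cycle, then Lemma~\ref{lem:triple} gives gain $5$. At most two triples are $3$-cycles. Indeed, three such triples would have a common vertex that knows exactly one of any two other vertices, which is impossible. Hence there are two vertices each of whose removal leaves an acyclic set. Taking them as $F$ in (b) gives $2\kappa^*\le10$.

\smallskip
\emph{Case 3: a triangle, say $123$.}
If $|A_4|=1$, say $A_4=\{1\}$, then $234$ is not closed. So $\kappa^*\le11$ by (d) and \eqref{eq:seven}, which matches Lemma~\ref{lem:triple}.

If $[4]$ is a clique, then $\kappa^*\le10+7$. Letting every server $J$ run $(J)$ gives gain $6\cdot1+4\cdot2+3=17$.

Otherwise some triple is not a triangle, so $\kappa^*\le6+7$, and we may assume that $4$ knows $1$ and $2$. Consider the three codes $(i4,jk4)$ with $\{i,j,k\}=\{1,2,3\}$. Every receiver knows either $i$ or both $j$ and $k$, and so finds $u_4$. Receivers $1,2,3$ then find their own bits because $123$ is a clique. These codes have gain $2$ each. Adding $(12)$, $(13)$, $(23)$, $(123)$, and $(123_{1234})$ gives $6+7=13$.

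In the remaining cases $G$ has an edge but no triangle.

\smallskip
\emph{Case 4: an acyclic triple.}
Here $\kappa^*\le7$ by \eqref{eq:seven}. Let $12$ be an edge. Then $34$ is not an edge, since otherwise every triple would contain one. As $A_3$ and $A_4$ are nonempty, one of $3,4$ knows $1$ or $2$. This yields a closed triple with an edge, and Lemma~\ref{lem:triple} gives gain $7$.

\smallskip
\emph{Case 5: two disjoint edges, say $12$ and $34$.}
The seven servers containing $12$ or $34$ each obtain gain $1$ from a clique code. This leaves the ring $13,23,24,14$. Two adjacent pairs of the ring cannot both be edges, as they would form a triangle. Hence one of the partitions $\{13,24\}$ and $\{14,23\}$ contains no edge, and (a) gives $\kappa^*\le9$.

If there is a third edge, say $23$, add $(23)$ and $(13,14,24)$. If both ends of an edge know at least two messages, say $|A_1|,|A_2|\ge2$, then $134$ and $234$ are closed, and we add $(13,14)$ and $(23,24)$ instead. Either way the gain is $9$.

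Otherwise there is no third edge, and we may assume $A_1=\{2\}$ and $A_3=\{4\}$. By (b) with $F=24$, then \eqref{eq:peel} and (c),
\begin{align*}
2\kappa^*&\le\kappa(134)+\kappa(123)+10\\
&=\kappa(34)+\kappa(12)+10\le17.
\end{align*}
If $G$ has a further arc, we may assume that it leaves $2$, so that $234$ is closed. The trees $(23,24)$, $(13,14,23)$, and $(13,14,24)$, each of weight $1/2$, bring the gain to $7+3/2=17/2$. If $G$ has no further arc, the same steps with $F=123$ give
\begin{align*}
3\kappa^*&\le\kappa(234)+\kappa(134)+\kappa(124)+\kappa(123)+11\\
&=2\kappa(34)+2\kappa(12)+11\le25,
\end{align*}
and Example~\ref{ex:ring} brings the gain to $7+4/3=25/3$.

\smallskip
\emph{Case 6: no acyclic triple and no two disjoint edges.}
The edges meet pairwise and form no triangle, so they share a vertex, say $4$. The triple $123$ has a cycle but no edge, so we may assume $1\to2\to3\to1$. Rotate these labels so that $34$ is an edge and, unless there are three edges, $14$ is not. The triple $124$ has a cycle, so it contains the edge $24$ or the cycle $1\to2\to4\to1$. In both situations $2$ knows $4$, and $4$ knows $1$ or $2$. In particular, $124$ is closed.

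The codes $(12,134)$ and $(12,234)$, of gain $2$, are now valid. Each of the receivers $1,3,4$ knows one of $u_1,u_2$ and gets the other from the first parity. Receivers $3$ and $4$ know each other and finish with the second parity. Receiver $2$ knows $3$ and $4$, so it gets one of $u_1,u_2$ from the second parity and the other from the first.

If there are three edges, then $\kappa^*\le\kappa(123)+7\le11$ by \eqref{eq:seven} and (d). The graph is invariant under rotation of $1,2,3$, so we can use
\begin{gather*}
(12,234),\ (23,134),\ (13,124),\ (12_{123},234_{1234}),\\
(14),\ (24),\ (34),
\end{gather*}
with gain $8+3=11$. If there are fewer edges, then neither $14$ nor $23$ is an edge, and (a) gives $\kappa^*\le9$. The packing
\begin{gather*}
(12,134),\ (12_{123},234),\ (12_{124},234_{1234}),\\
(34),\ (13,23),\ (14,24)
\end{gather*}
has gain $6+3=9$.
\end{IEEEproof}

The values agree with \cite[Table~I]{LSAK17}. Problems 81, 112, 115, 119, and 148, which were left open there and settled in \cite{LSAK20}, make up the row with sum-capacity $47/2$.

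\end{document}
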